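# Constant-Size Transformers With Minimax In-Context Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can act as a reinforcement learner by reading its history of states, actions and rewards and emitting the next action. The best existing construction with a regret guarantee in finite Markov Decision Processes (MDPs) runs value iteration inside the network, so its depth grows with the horizon and its width with the size of the transition table. We show that neither growth is needed. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, we construct a softmax transformer whose depth and width are absolute constants and whose regret in every MDP is $\tilde O(\sqrt{SAH^3K}+SAH^4)$. The leading term is minimax optimal. The network uses logarithmic precision and has no chain of thought, latent tokens or external memory. It recovers its value estimates from the order in which it has tried actions. We also show that some such reliance on its own behavior is necessary: given a history of random play, even polynomial-size transformers of polylogarithmic depth cannot choose near-optimal actions, unless P is contained in nonuniform NC.

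## 1 Introduction

This paper asks how large a transformer must be to learn an unknown MDP in context. In *in-context reinforcement learning* (RL), the weights of the network are frozen, and its behavior improves only because its input, the interaction history, grows (Laskin et al., 2023; Lee et al., 2023). Efficient exploration requires information about rewards and uncertainty to travel across all $H$ steps of an episode. A network with few layers has little sequential computation with which to move it.

Lin et al. (2024) showed that transformers can explore efficiently by building one that reproduces a softened version of the UCB-VI algorithm of Azar et al. (2017). It has $2H+8$ layers, embedding dimension $O(S^2AH)$ and regret $\tilde O(H^2\sqrt{SAK}+S^2AH^3)$. There is reason to suspect that the depth must grow with $H$. Planning is P-complete (Papadimitriou & Tsitsiklis, 1987), while constant-depth transformers of logarithmic precision lie in $\mathrm{TC}^0$ (Merrill & Sabharwal, 2023). Even Q-learning defines each estimate through a chain of up to $H$ other estimates, none of which appears in the history.

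Our main contribution is to show that this suspicion is wrong. Constant depth, constant width and one head per layer suffice, and they attain the minimax leading term in the regret. To our knowledge, this is the first such guarantee for a network that reads only the raw history and has depth independent of $H$. We obtain it from a new algorithm, ROTA, whose value estimates can be read off its past actions by counting.

## 2 Definitions and Notation

An episodic MDP has states $\{1,\dots,S\}$, actions $\{1,\dots,A\}$ with $A\ge2$, and horizon $H$. A *location* is a pair $z=(h,s)$ of a stage $h\le H$ and a state $s$. We identify it with the integer $(h-1)S+s$.

Taking action $a$ at $z$ produces a reward $r\in[0,1]$ and a successor $z'$, drawn from an unknown joint distribution that depends only on $(z,a)$. The successor is a location of stage $h+1$, or the terminal symbol $\bot$ if $h=H$. Every value function is zero at $\bot$. The optimal values satisfy $Q^*(z,a)=\mathbb E[r+V^*(z')]$ and $V^*(z)=\max_aQ^*(z,a)$.

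The agent plays $K$ episodes, or $T=KH$ timesteps. At timestep $t$ we write $z_t=(h_t,s_t)$, $a_t$, $r_t$ and $z'_t$ for the location, action, reward and successor. The first state of each episode may depend arbitrarily on the past. We write $\mathbb E_t$ for expectation given everything up to and including $a_t$.

So that tokens have finite precision, we assume that rewards are multiples of $1/K$. Rounding general rewards down adds at most $H$ to the regret.

## 3 Problem Definition

At timestep $t$ the learner is given the tokens $X_0,\dots,X_t\in\mathbb R^p$, where

$$X_0=(1,0,\dots,0),\qquad X_u=(0,\,1,\,u,\,h_u,\,s_u,\,a_{u-1},\,Kr_{u-1},\,0,\dots,0),$$

and $a_0=r_0=0$. Nothing else is ever added to its input.

**Definition 1** *A transformer of width $p$ is a sequence of layers. Each layer has matrices $\Theta_1,\dots,\Theta_4\in\mathbb R^{p\times p}$ and performs, at all positions in parallel, the two updates*

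$$X_t\leftarrow X_t+\frac{\sum_{u\le t}e^{X_t^\top\Theta_1X_u}\,\Theta_2X_u}{\sum_{u\le t}e^{X_t^\top\Theta_1X_u}},\qquad X_t\leftarrow X_t+\Theta_4\,\mathrm{relu}(\Theta_3X_t).$$

*The action $a_t$ is the element of $\{1,\dots,A\}$ nearest to the last coordinate of the final $X_t$.*

The weights may depend on $S$, $A$, $H$ and $K$, but not on the MDP. We judge a learner by its *depth* (number of layers), its *width*, and its *regret*,

$$\mathrm{Regret}(K)=\mathbb E\Big[\sum_{t:\,h_t=1}V^*(z_t)-\sum_{t=1}^Tr_t\Big]=\mathbb E\sum_{t=1}^Tg_t,$$

where $g_t=V^*(z_t)-Q^*(z_t,a_t)\ge0$.

## 4 A Reinforcement-Learning Algorithm

Optimistic algorithms compute new value estimates from old ones. A transformer cannot store the old ones, and recomputing them takes depth. We therefore arrange for every change in an estimate to leave a visible trace in the action sequence.

### 4.1 The ROTA Algorithm

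The algorithm uses the constants

$$L=\lceil6\ln(2SAT)\rceil,\qquad R=\Big\lceil\max\big\{H,\sqrt{K/(SAH^3)}\big\}\Big\rceil .$$

It also uses the nonincreasing step size $\Delta(n)=2H/R^{i(n)}$, where $i(n)$ is the number of $i\in\{1,2,3\}$ with $n\ge AHR^i$.

Let $n_t$ be the number of visits to $z_t$ up to and including time $t$. Let $b_t$ be the action taken on the previous visit to $z_t$, or $0$ if there was none. Timestep $t$ is a *wrap* if $b_t=A$ and $a_t=1$. The value estimate after timestep $t$ is

$$V_t(z)=H-\sum_{\substack{u\le t:\ z_u=z,\\ u\text{ is a wrap}}}\Delta(n_u).\tag{1}$$

This formula involves no rewards and no other estimates.

Fix a pair $(z,a)$, and let $t_j$ be the time of its $j$th play. Define the *lag* $\ell(j)=\lceil Hj/(H+1)\rceil\in\{1,\dots,j\}$ and the *target*

$$y_j=r_{t_j}+(H+1)\,V_{t_j}(z'_{t_j})-H\,V_{t_{\ell(j)}}(z'_{t_j}).\tag{2}$$

After $m\ge1$ plays, let $\bar y=\frac1m\sum_{j\le m}y_j$ and $\sigma^2=\frac1m\sum_{j\le m}(y_j-\bar y)^2$. The *index* of the pair is

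$$U(z,a)=\bar y+6\sigma\sqrt{L/m}+34H^2L/m.\tag{3}$$

On its first visit to a location, ROTA plays action $1$. On later visits it uses the plays before time $t$ to test whether

$$\max\{U(z_t,b_t),\,0\}\le V_{t-1}(z_t)-\Delta(n_t).\tag{4}$$

If the test holds, it *advances*: it plays $b_t+1$, or $1$ if $b_t=A$. Otherwise it *repeats* $b_t$.

Thus an action is kept until the data show that it is worth at least one step less than the current estimate. When all $A$ actions have been rejected, the order wraps around, and the wrap itself records that the estimate has fallen. By Equations 1 and 4, $V_t(z)$ is always nonincreasing in $t$ and lies in $[0,H]$.

The lagged term in Equation 2 cancels the contribution of old, overly optimistic estimates. As a result, all $m$ samples can be averaged with equal weights.

### 4.2 Related Algorithms

Updating optimistic values only at visited states goes back to real-time dynamic programming (Barto et al., 1995). Strehl et al. (2006) bound the number of such updates by allowing only decreases of a minimum size, and we use this device. Efroni et al. (2019) show that one-step planning is compatible with minimax regret.

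The cyclic scan of actions, with a relabeling on each wrap, resembles the current-edge rule of Goldberg and Tarjan (1988). Our recursion with factor $1+1/H$ follows Jin et al. (2018). Correcting stale targets is the purpose of the reference values of Zhang et al. (2020) and the momentum term of Ménard et al. (2021). All of these RL algorithms store recursively defined tables.

### 4.3 Comparison With Other Transformer Constructions

The closest result is that of Lin et al. (2024), who use ReLU attention.

| | Depth | Embedding dimension | Regret, up to logarithms |
|---|---|---|---|
| Lin et al. (2024) | $2H+8$ | $O(S^2AH)$ | $\sqrt{SAH^4K}+S^2AH^3$ |
| This paper | $O(1)$ | $O(1)$ | $\sqrt{SAH^3K}+SAH^4$ |

Our additive term is linear in $S$, and is no larger than theirs when $H\le S$. They also analyze supervised pretraining, which we do not.

Other constructions implement particular update rules. Wang et al. (2025) perform one temporal-difference iteration per layer, and Liang and Lai (2026) implement policy-improvement updates. Xie et al. (2026) use chain of thought. Anand et al. (2026) execute Q-learning in constant depth, but carry the Q-table in additional latent tokens. We know of no exploration guarantee for these constructions.

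One could also treat the actions as a chain of thought and simulate a planner with them, in the manner of Merrill and Sabharwal (2024). A direct simulation gives up a timestep for every operation of the planner. ROTA sets no timesteps aside for computation.

## 5 Theoretical Analysis

We first state the guarantee. We then give a general condition under which an algorithm is a constant-size transformer, and verify it for ROTA. Finally, we bound the regret of ROTA.

### 5.1 Learning Efficiently in Context

Outside degenerate parameter ranges, every learner has worst-case regret $\Omega(\sqrt{SAH^3K})$ once $K\ge SAH$, whatever its computational resources (Domingues et al., 2021). The following result matches this bound up to logarithmic factors for $K\ge SAH^5$.

**Theorem 1** *There is an absolute constant $c$ such that, for all $S,A,H,K$, some transformer of depth and width at most $c$ satisfies*

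$$\mathrm{Regret}(K)\le c\big(L^{3/2}\sqrt{SAH^3K}+L^3SAH^4\big)$$

*in every MDP. Its weights have magnitude at most $(SAT)^c$, and $O(\log(SAT))$ bits of precision suffice.*

### 5.2 General Framework

The following language is a variant of RASP (Weiss et al., 2021). A *register* is a sequence $x_0,\dots,x_T$ of integers with $x_0=0$. The input registers are the coordinates of the tokens, other than the first.

**Definition 2** *A counting program is a list of instructions, each of which creates a register from earlier ones. At a position $t\ge1$, the new value is one of the following:*

1. *an affine combination, with integer coefficients, of registers at $t$;*
2. *a product $x_ty_t$ or a comparison $\mathbf 1[x_t>0]$;*
3. $\mathrm{SUM}(q_t;\,k_u;\,v_u)=\sum_{u=1}^t\mathbf 1[k_u=q_t]\,v_u$;
4. *$\mathrm{SEL}(q_t;\,k_u;\,v_u)$, the value $v_u$ at the latest $u\in\{0,\dots,t\}$ that minimizes $|k_u-q_t|$.*

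No register may refer to its own earlier values. This is why ordinary RL updates are not counting programs of constant length.

**Proposition 1** *Suppose a counting program has $O(1)$ instructions, and its coefficients and registers are bounded in magnitude by $M\ge T+2$. Then a transformer of depth and width $O(1)$, with weights bounded by $M^{O(1)}$ and $O(\log M)$ bits of precision, computes its last register to within $1/4$ at every position.*

**Proof:** Call an operation *realizable* if the following holds for every $\epsilon\in(0,1)$. Given inputs accurate to within $(\epsilon/M)^{O(1)}$, some $O(1)$ layers with weights at most $(M/\epsilon)^{O(1)}$ compute the output to within $\epsilon$, writing only to $O(1)$ unused coordinates.

A composition of $O(1)$ realizable operations is realizable: choose the tolerances from the last operation backward. Rounding errors of inverse-polynomial size are absorbed in the same way. It is therefore enough to realize each instruction.

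*Affine maps and comparisons.* Use $x=\mathrm{relu}(x)-\mathrm{relu}(-x)$ and, for integers, $\mathbf 1[x>0]=\mathrm{relu}(x)-\mathrm{relu}(x-1)$. The second token coordinate supplies constants.

*Averaging over maximizers.* Let a score be a sum of $O(1)$ terms, each a coordinate at $t$ times a coordinate at $u$. Suppose that every $u\le t$ either maximizes the score or falls short by at least $1/M$. Multiply the score by $\beta=M\ln(8M^2/\epsilon)$. Attention then returns the average of $v_u$ over the maximizers, with error at most $2M^2e^{-\beta/M}=\epsilon/4$.

Input errors of size $\epsilon'$ change the logits by at most $\beta M^{O(1)}\epsilon'$. They change the attention weights in $\ell_1$, and hence the output, by an amount of the same form. So this averaging operation is realizable.

*Products.* We linearize the softmax, as do Giannou et al. (2023). Use values $y_u$ and logits

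$$\beta\big(u+t\,\mathbf 1[u=0]\big)+\gamma\,x_t\mathbf 1[u\ne0],\qquad\gamma=\epsilon/M^2.$$

All but $Te^{-\beta}$ of the weight falls on $u\in\{0,t\}$. Since $y_0=0$, the output is

$$o_t=\frac{y_t}{1+e^{-\gamma x_t}}+O(M^2e^{-\beta}).$$

We have $|(1+e^{-v})^{-1}-\frac12-\frac v4|\le|v|^3/48$. Hence $(4/\gamma)(o_t-y_t/2)$ is within $\epsilon/2$ of $x_ty_t$ for a suitable $\beta=O(\log(M/\epsilon))$. Input errors are handled as above. This step does not require integer inputs.

*SEL.* Compute $k_u^2$ and use the score $M(2q_tk_u-k_u^2)+u$. The required position is the unique maximizer, with margin at least $1$.

*SUM.* Use the score $2q_tk_u-k_u^2-q_t^2\mathbf 1[u\ne0]$. Its maximizers are position $0$ and the $N\le t$ matching positions, with margin at least $1$. Averaging $v_u$ gives the required sum divided by $N+1$. Averaging $\mathbf 1[u=0]$ gives $\alpha_t=1/(N+1)$.

Next use the score

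$$2(u+1)-\alpha_t(u+1)^2=(N+1)-\frac{(u-N)^2}{N+1}.$$

It is maximized at $u=N$, with margin at least $1/M$, so averaging the position returns $N$. Multiplying the first average by $N+1$ gives the sum. $\square$

### 5.3 ROTA as a Counting Program

**Proposition 2** *The action of ROTA is computed by a counting program whose length is an absolute constant and whose coefficients and registers are bounded by $(SAT)^{O(1)}$.*

**Proof:** Rewards, step sizes, values and targets are multiples of $1/(KR^3)$, and we store them in that unit. A tuple of bounded integers is used as a key by writing it in a sufficiently large base. The instruction $\mathrm{SUM}(t-1;u;x_u)$ fetches $x_{t-1}$ for any register $x$ already computed. Equality tests and Boolean operations reduce to comparisons and products.

At position $t$ the program does the following.

1. *Visit count and previous action.* Compute
$$n_t=\mathrm{SUM}(z_t;z_u;1),\qquad b_t=\mathrm{SUM}\big((z_t,n_t-1);\,(z_{u-1},n_{u-1});\,a_{u-1}\big).$$
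Three comparisons give $\Delta(n_t)$.

2. *Current value.* The decrease made at the preceding timestep is $\omega_t=\Delta(n_{t-1})\mathbf 1[b_{t-1}=A,\ a_{t-1}=1]$. By Equation 1,
$$v_t:=V_{t-1}(z_t)=H-\mathrm{SUM}(z_t;z_{u-1};\omega_u).$$

3. *Lagged time.* Let $\pi_t=(z_{t-1},a_{t-1})$. Timestep $t-1$ was play number $j_t=\mathrm{SUM}(\pi_t;\pi_u;1)$ of this pair. We have
$$\ell(j_t)=\mathrm{SEL}\big(2Hj_t+H;\ 2(H+1)u;\ u\big),$$
because the distance is at most $H$ at $u=\ell(j_t)$ and at least $H+2$ elsewhere. Play number $\ell(j_t)$ took place at time $\tau=\mathrm{SUM}\big((\pi_t,\ell(j_t));\,(\pi_u,j_u);\,u-1\big)<t$.

4. *Lagged value.* Apply SEL with query $2(T+1)z_t+\tau$ and keys $2(T+1)z_u+u$. This finds a visit $u^*$ to $z_t$ that is nearest in time to $\tau$, and a second call fetches $n_{u^*}$. This visit is either the last one up to $\tau$ or the first one after $\tau$. So $z_t$ had been visited $\nu=n_{u^*}-\mathbf 1[u^*>\tau]$ times by time $\tau$. Its value then stays fixed until visit $\nu+1$, which occurs by time $t$. Hence
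$$V_\tau(z_t)=\mathrm{SUM}\big((z_t,\nu+1);\,(z_u,n_u);\,v_u\big).$$

5. *Target.* The target of timestep $t-1$ is $r_{t-1}+\mathbf 1[h_t>1]\big((H+1)v_t-HV_\tau(z_t)\big)$.

6. *Test.* Three SUM instructions with query $(z_t,b_t)$ and keys $\pi_u$ give the number $m$ of earlier plays of that pair, the sum $Y$ of their targets, and the sum $Y_2$ of the squared targets. Put $\theta=v_t-\Delta(n_t)$ and $\Gamma=m\theta-Y-34H^2L$. For $n_t>1$, Equation 4 is equivalent to
$$\theta\ge0,\qquad\Gamma\ge0,\qquad m\Gamma^2\ge36L\,(mY_2-Y^2).$$

The action follows from this test, $b_t$ and $\mathbf 1[n_t=1]$. The dummy target at position $1$ has key $(0,0)$, so step 6 never uses it. All quantities are polynomially bounded. $\square$

### 5.4 ROTA Analysis

Fix a pair $(z,a)$. For its $j$th play define

$$x_j=y_j-Q^*(z,a),\qquad f_j=\mathbb E_{z'\sim(z,a)}\big[V_{t_j}(z')-V^*(z')\big],\qquad W_m=\sum_{j\le m}x_j^2 .$$

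Both value functions in Equation 2 are determined before the successor is drawn. Therefore

$$\mu_j:=\mathbb E_{t_j}[x_j]=(H+1)f_j-Hf_{\ell(j)}.$$

The sequence $f_j$ is nonincreasing and at most $H$. Also $y_j\in[-H^2,H+1]$, so $|x_j|\le2H^2$.

The analysis uses the following event, whose probability is bounded in Section 5.4.1.

**Condition A1** *For every pair and every number $m$ of plays that it reaches,*

$$\Big|\sum_{j\le m}(x_j-\mu_j)\Big|\le3\sqrt{LW_m}+8H^2L .$$

We first record the effect of the lag.

**Proposition 3** *If $f_1\ge\dots\ge f_m\ge0$, then*

$$\sum_{j\le m}f_{\ell(j)}\le\Big(1+\frac1H\Big)\sum_{j\le m}f_j,\tag{5}$$

$$0\le\sum_{j\le m}\big((H+1)f_j-Hf_{\ell(j)}\big)\le mf_{\ell(m)}+Hf_1.\tag{6}$$

**Proof:** The claims are linear in $f$, so it suffices to check $f_j=\mathbf 1[j\le q]$ for $1\le q\le m$. We have $\ell(j)\le q$ exactly when $j\le q(H+1)/H$. Thus

$$\sum_{j\le m}f_{\ell(j)}=\min\{m,\lfloor q(H+1)/H\rfloor\}.$$

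This gives Equation 5, which is equivalent to the lower bound in Equation 6. If $\ell(m)\le q$, the sum in Equation 6 equals $(H+1)q-Hm\le m$. Otherwise it equals $(H+1)q-H\lfloor q(H+1)/H\rfloor<H$. $\square$

Next we show that the values read from the action sequence are optimistic.

**Proposition 4** *Under Condition A1, $V_t\ge V^*$ for all $t$, and the index of a pair after $m$ plays satisfies*

$$0\le U(z,a)-Q^*(z,a)\le f_{\ell(m)}+\frac{9\sqrt{LW_m}+43H^2L}{m}.\tag{7}$$

**Proof:** We use induction on $t$, starting from $V_0\ge V^*$. Suppose $V_u\ge V^*$ for all $u<t$, and consider an index computed from plays before time $t$. Write $\bar x$ and $\bar\mu$ for the averages of $x_j$ and $\mu_j$. Equation 6 gives $0\le\bar\mu\le f_{\ell(m)}+H^2/m$. Also, $W_m=m\sigma^2+m\bar x^2$.

The upper bound in Equation 7 follows from Condition A1 and $m\sigma^2\le W_m$. The lower bound is immediate if $\bar x\ge0$. If $\bar x<0$, then

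$$|\bar x|\le|\bar x-\bar\mu|\le3\sigma\sqrt{L/m}+3|\bar x|\sqrt{L/m}+8H^2L/m .$$

Since $3\sqrt{L/m}\le\frac12+\frac{9L}{2m}$ and $|\bar x|\le2H^2$, the second term on the right is at most $|\bar x|/2+9H^2L/m$. Hence $|\bar x|\le6\sigma\sqrt{L/m}+34H^2L/m$, which is the lower bound.

It remains to consider a wrap at time $t$, at location $z$. Since the previous wrap at $z$, or since the first visit, the estimate has had the constant value $v=V_{t-1}(z)$. During that period ROTA advanced from every action $a$, each at some visit number $n\le n_t$. At that moment,

$$Q^*(z,a)\le U(z,a)\le v-\Delta(n)\le v-\Delta(n_t).$$

Thus $V^*(z)\le v-\Delta(n_t)=V_t(z)$. $\square$

**Proposition 5** *If Condition A1 fails with probability at most $1/(10H^4T)$, then the regret of ROTA is $O(L^{3/2}\sqrt{SAH^3K}+L^3SAH^4)$.*

**Proof:** Let $d_t=V_{t-1}(z_t)-V^*(z_t)$, and define

$$D_h=\mathbb E\sum_{t:\,h_t=h}d_t,\qquad G_h=\mathbb E\sum_{t:\,h_t=h}g_t,\qquad D_{H+1}=0 .$$

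Let $F_h$ be the sum of $f_j$ over all plays of all pairs at stage $h$. By the definition of $f_j$, we have $\mathbb EF_h=D_{h+1}$. Let $W(z,a)$ be the final value of $W_m$ for a pair, and let $W=\sum_{z,a}W(z,a)$.

*Step 1: the cost of cycling.* Call a timestep *blind* if it is a first visit or an advance. The action on such a step has not been tested, and we use only $d_t+g_t\le H$. A location with $w$ wraps has at most $A(w+1)$ blind steps.

A wrap at visit $n$ requires $\Delta(n)\le H$. Hence $i(n)\ge1$ and $n\Delta(n)\ge2AH^2$. Under Condition A1 the estimate never falls below $V^*$, so this wrap contributes $\Delta(n)$ to $d_t$ on each of the first $n$ visits. Summing over wraps gives $\sum_{t:z_t=z}d_t\ge2AH^2w$.

The blind steps at stage $h$ therefore contribute at most

$$SAH+\frac1{2H}\sum_{t:\,h_t=h}d_t$$

to the sum of $d_t+g_t$.

*Step 2: a recursion over stages.* Suppose timestep $t$ is a repeat, and is play number $m+1$ of its pair. Equation 4 failed, and under Condition A1 we have $U\ge Q^*\ge0$. So

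$$d_t+g_t=V_{t-1}(z_t)-Q^*(z_t,a_t)\le U(z_t,a_t)-Q^*(z_t,a_t)+\Delta(n_t).$$

Apply Equation 7 and sum over $m$, using Equation 5 and $\sum_{m\le K}1/m\le L$. Together with Step 1, this shows that under Condition A1,

$$\sum_{t:\,h_t=h}\Big[\Big(1-\frac1{2H}\Big)d_t+g_t\Big]\le\Big(1+\frac1H\Big)F_h+\kappa_h,\tag{8}$$

where

$$\kappa_h=SAH+\sum_{t:\,h_t=h}\Delta(n_t)+\sum_{(z,a)\text{ at stage }h}\Big(9L^{3/2}\sqrt{W(z,a)}+43H^2L^2\Big).$$

When Condition A1 fails, Equation 8 is violated by at most $4T$. Put $C_h=\mathbb E\kappa_h+1$ and $C=\sum_hC_h$. Taking expectations,

$$\Big(1-\frac1{2H}\Big)D_h+G_h\le\Big(1+\frac1H\Big)D_{h+1}+C_h.\tag{9}$$

Dropping $G_h\ge0$ gives $D_h\le(1+1/H)^2D_{h+1}+2C_h$. Hence $D_h\le2e^2C\le15C$ for every $h$. Also $D_1\ge-1$, because $d_t\ge0$ under Condition A1 and $d_t\ge-H$ always. Summing Equation 9 over $h$ now gives

$$\mathrm{Regret}(K)=\sum_hG_h\le C+\frac3{2H}\sum_{h=2}^HD_h+1\le25C.\tag{10}$$

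*Step 3: the noise in the targets.* Let $\xi_t=r_t+V^*(z'_t)-Q^*(z_t,a_t)$. We have

$$(r_t+V^*(z'_t))^2\le V^*(z'_t)^2+2Hr_t,\qquad Q^*(z_t,a_t)^2\ge V^*(z_t)^2-2Hg_t.$$

Therefore

$$\mathbb E_t\xi_t^2\le\mathbb E_t\big[V^*(z'_t)^2-V^*(z_t)^2+2H(r_t+g_t)\big].$$

Over an episode the squares telescope, and the expected sum of $r_t+g_t$ is the expected optimal value of the first location. So $\mathbb E\sum_t\xi_t^2\le2H^2K$.

For the $j$th play of a pair, with $t=t_j$, write

$$x_j=\xi_t+(V_t-V^*)(z'_t)-H\,(V_{t_{\ell(j)}}-V_t)(z'_t).$$

Whenever $V_t\ge V^*$, both differences of value functions lie in $[0,H]$, and so

$$\mathbb E_tx_j^2\le3\,\mathbb E_t\xi_t^2+3Hf_j+3H^3\big(f_{\ell(j)}-f_j\big).$$

Under Condition A1, Equation 5 bounds the sum of these conditional moments, over all plays of all pairs, by

$$3\sum_t\mathbb E_t\xi_t^2+6H^2\sum_hF_h.$$

When Condition A1 fails, this bound is violated by at most $10H^4T$. Taking expectations,

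$$\mathbb EW\le6H^2K+6H^2\sum_{h=2}^HD_h+1\le7H^2K+90H^3C.\tag{11}$$

*Step 4: solving for $C$.* For each $i\le2$, a location has at most $AHR^{i+1}$ visits with $i(n)=i$. Hence

$$\sum_t\Delta(n_t)\le6SAH^3R+\frac{2H^2K}{R^3}\le12SAH^4+14\sqrt{SAH^3K}.$$

The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_{z,a}\sqrt{W(z,a)}\le\sqrt{SAH\,\mathbb EW}$. With Equation 11,

$$C\le O\big(L^{3/2}\sqrt{SAH^3K}+L^2SAH^4\big)+9L^{3/2}\sqrt{90\,SAH^4\,C}.$$

The last term is at most $C/2+O(L^3SAH^4)$. Since $C$ is finite, we may rearrange and apply Equation 10. $\square$

#### 5.4.1 Probability That Condition A1 Holds

Fix a pair, a sign, and $\eta=2^{-i}/(4H^2)$ with $0\le i<K$. Then $|\eta x_j|\le1/2$. Since $e^{v-v^2}\le1+v$ for $v\ge-1/2$, we have

$$\mathbb E_{t_j}e^{\pm\eta x_j-\eta^2x_j^2}\le1\pm\eta\mu_j\le e^{\pm\eta\mu_j}.$$

So $\exp\big(\pm\eta\sum_j(x_j-\mu_j)-\eta^2\sum_jx_j^2\big)$, with sums over the plays so far, is a nonnegative supermartingale. Apply Ville's inequality and a union bound. Except with probability $2SATe^{-L}\le1/(10H^4T)$,

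$$\Big|\sum_{j\le m}(x_j-\mu_j)\Big|\le\eta W_m+L/\eta$$

holds for all pairs, all $m$ and all these $\eta$.

Let $\eta^*=\sqrt{L/W_m}$, which is at least $1/(2H^2\sqrt K)$. If $\eta^*\ge1/(4H^2)$, the largest $\eta$ gives the bound $8H^2L$. Otherwise some $\eta$ lies in $(\eta^*/2,\eta^*]$ and gives $3\sqrt{LW_m}$. This is Condition A1.

#### 5.4.2 Proof of Theorem 1

By Propositions 1 and 2, a transformer with the stated size, weights and precision outputs the action of ROTA to within $1/4$ at every timestep. After rounding, it plays exactly as ROTA does. Proposition 5 and Section 5.4.1 give the regret bound. $\square$

## 6 Histories Collected by Another Agent

The transformer of Theorem 1 relies on having chosen the actions in its context. We now show that shallow networks cannot avoid such a dependence.

Call an MDP with an initial distribution *well covered* if uniformly random play visits every reachable location with probability at least $1/S$ per episode. In such an MDP, polynomially many random episodes determine near-optimal actions, since one can solve the empirical model. Any obstacle is therefore computational.

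We use the following theorem of Goldwasser et al. (2015). Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space, with one-way access to its coins and to the prover's messages. On members of the language, some prover is accepted with probability at least $2/3$. On nonmembers, every prover is accepted with probability at most $1/3$.

**Proposition 6** *Suppose there is a family of possibly randomized Boolean circuits, of size $\mathrm{poly}(SH)$ and depth $\mathrm{polylog}(SH)$, with the following property. For every well-covered MDP with two actions and rewards in $\{0,1\}$, the circuit reads polynomially many episodes of uniformly random play and any possible initial location $z$. With probability at least $2/3$, it outputs an action $a$ with $Q^*(z,a)\ge V^*(z)-1/10$. Then P is contained in nonuniform NC.*

**Proof:** Fix a language in P, its verifier, and an input $x$ of length $n$. We may assume that each verifier step reads one prover bit and then tosses one coin, possibly ignoring either. Let $H$ exceed the running time. Let $\mathcal C$ consist of the polynomially many verifier configurations and two further elements, *root* and *halt*.

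The MDP has states $(c,i)\in\mathcal C\times\{0,\dots,H-1\}$ and a uniform initial distribution. Its transitions are as follows, with reward zero unless stated otherwise.

- For $i\ge1$, both actions lead from $(c,i)$ to $(c,i-1)$.
- At $(c,0)$, for a configuration $c$, the action is the prover's bit and the transition performs one verifier step, keeping $i=0$. If the verifier stops, the next state is $(\textit{halt},0)$, with reward $1$ if it accepts. That state is absorbing.
- At $(\textit{root},0)$, action $1$ leads to the verifier's initial configuration. Action $2$ leads to $(\textit{halt},0)$ and pays $1$ with probability $1/2$.

Every reachable location $(h,(c,i))$ is reached with certainty from the initial state $(c,i+h-1)$. So the MDP is well covered.

Let $z=(1,(\textit{root},0))$. Because the coins are public, $Q^*(z,1)$ is the best acceptance probability of any prover, while $Q^*(z,2)=1/2$. A $1/10$-optimal action at $z$ therefore decides whether $x$ is in the language.

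The random episodes can be generated from $x$ in parallel. Once the actions and coins are drawn, each step is a map on the $S$ states, and each entry of this map depends on at most one bit of $x$. All prefix compositions of $H$ such maps can be computed in polynomial size and depth $O(\log^2n)$.

Feeding the episodes to the assumed circuit decides the language with bounded error, in polynomial size and polylogarithmic depth. A majority of $O(n)$ independent copies has error below $2^{-n}$. Some fixed choice of the random bits is then correct for every $x$ of length $n$. $\square$

Each layer of a polynomial-size transformer with logarithmic precision can be evaluated by constant-depth threshold circuits (Merrill & Sabharwal, 2023). Proposition 6 therefore covers all such transformers of polylogarithmic depth. Unless P is contained in nonuniform NC, Theorem 1 cannot be obtained by imitating an algorithm that plans accurately no matter who collected its data.

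## 7 Conclusion

A transformer with a constant number of parameters can explore every finite episodic MDP with a minimax-optimal leading term in its regret. Its own past actions carry the results of its planning. When the actions are chosen at random instead, polylogarithmic depth is insufficient under a standard complexity assumption.

The result concerns what transformers can represent, and does not show that training finds these weights. We have not optimized the number of layers. It also remains open whether the additive term $SAH^4$ can be removed at constant size.
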